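\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\crad}{c^{\rm rad}}

\title{Exact bounds for Fisher-information convexity along rotation-invariant heat flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the best constant $\crad_d$ in $II''\geq c\,(I')^2$, where $I$ is the Fisher information along the heat flow started from a rotation-invariant probability measure on $\R^d$. In the plane we prove
\[
 \tfrac{32}{33}\leq\crad_2<1 .
\]
The lower endpoint exceeds the upper bound $0.9417\ldots$ of Abu-Ajamieh and Huo for the unrestricted planar constant, so their minimization problem breaks rotational symmetry. The upper endpoint comes from a radial counterexample to log-convexity. For radially nonincreasing planar densities the inequality holds with $c=13/12$, so log-convexity is restored. In every dimension $d\geq27$ we find the sharp value $\crad_d=1$, with no monotonicity assumption. No moment, entropy or log-concavity hypothesis is used, and all certificates can be checked by hand. The value of $\crad_d$ for $2\leq d\leq26$ is not determined.
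\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^d$, and let $\gamma_t$ be the centered Gaussian density with covariance $t$ times the identity. For $t>0$ put
\begin{equation}
 f_t=\mu*\gamma_t,\qquad I(t)=\int_{\R^d}\frac{|\nabla f_t|^2}{f_t}\,dx .
\end{equation}
We ask for which $c$ one has
\begin{equation}
 II''\geq c\,(I')^2. \label{eq:main}
\end{equation}
The case $c=1$ is the log-convexity conjecture of Cheng and Geng \cite{CG}. It holds on the line \cite{LNW}, and a hexagonal perturbation refutes it for every $d\geq2$ \cite{ZFGW}. Guo, Yuan and Gao obtained $I''\geq0$ for $d\leq4$ \cite{GYG}, and Liu and Gao obtained $c=1/2$ for $d=2$ \cite{LG}. Log-concave laws satisfy \eqref{eq:main} with $c=2$ (compare \cite{Tos}). For the best planar constant $c_*$ over all $\mu$ and $t$, Abu-Ajamieh and Huo \cite{AH} gave the computer-assisted bracket
\begin{equation}
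 0.926764\leq c_*<0.94176665012062. \label{eq:AH}
\end{equation}

Their lower bound assumes no symmetry, while their upper example lives on a triangular lattice. This raises the question of how much the constant improves under symmetry. Finite symmetry groups give no improvement (Section~\ref{sec:open}), so we study
\begin{equation}
 \crad_d\equiv\inf\left\{\frac{I(t)I''(t)}{I'(t)^2}:\ \mu\text{ invariant under }O(d),\ t>0\right\}.
\end{equation}
Our main results are
\begin{equation}
 \boxed{\frac{32}{33}\leq\crad_2<1,\qquad\qquad \crad_d=1\quad(d\geq27).} \label{eq:results}
\end{equation}
We also prove \eqref{eq:main} with $c=13/12$ when $d=2$ and $f_t$ is a nonincreasing function of $|x|$. This class contains all scale mixtures of centered isotropic Gaussians. Since $32/33=0.9696\ldots$, \eqref{eq:AH} gives $\crad_2-c_*>0.027$. No minimizing sequence for $c_*$ can therefore consist of radial laws.

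The auxiliary parameter $\tau$ and the format of the certificates, squares plus a weighted total derivative, follow \cite{AH}. Our first square extends the one-dimensional identities of \cite{CG,LNW}. The further gain in the plane comes from a multiplier that depends explicitly on the radius, which has no counterpart in the translation-invariant certificate of \cite{AH}. The cubic multiplier in Section~\ref{sec:mono} is of the kind used in Bernis's inequalities \cite{Ber}. The counterexample spreads the three-wave resonance of \cite{ZFGW} over a whole circle of frequencies. It was also suggested by the Bessel-shaped spots of the Swift--Hohenberg equation \cite{LS}.

\paragraph{Scope.}
All lower bounds concern rotation-invariant $\mu$ and $t>0$. We do not narrow the unrestricted bracket \eqref{eq:AH}, and we use it only to compare $\crad_2$ with $c_*$. We do not claim that the numbers $32/33$, $13/12$ and $27$ are optimal.

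\section{Heat-flow identities in radial notation}

Fix $t>0$, write $f=f_t=e^u$, and let $\avg{\cdot}$ denote integration against $f$. With
\[
 r=u_iu_i,\qquad q=u_{ij}u_{ij},\qquad d_3=u_{ijk}u_{ijk}-2u_{ij}u_{jk}u_{ki},
\]
the standard identities \cite[Lemma 4]{ZFGW}, \cite[Section 2]{AH} read
\begin{equation}
 \boxed{I=\avg r,\qquad Q\equiv-I'=\avg q,\qquad D\equiv I''=\avg{d_3}.} \label{eq:IQD}
\end{equation}
They hold for every $\mu$. Indeed, as noted in \cite{AH}, each $\partial^\alpha f/f$ is a conditional expectation of a Hermite polynomial in the Gaussian noise. By Jensen's inequality, every polynomial in the derivatives of $u$ has finite moments, uniformly in $\mu$ and locally uniformly in $t$. Also $I,Q>0$, because $u$ is not affine. Put
\begin{equation}
 F(\tau)\equiv D-2\tau Q+\tau^2I .
\end{equation}
If $\epsilon>-1$ and $F(\tau)+\epsilon\tau^2I\geq0$ for all $\tau>0$, then minimizing in $\tau$ gives $ID\geq Q^2/(1+\epsilon)$.

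Now let $\mu$ be rotation invariant and $d\geq2$. A dot denotes differentiation in $\rho=|x|$. Set
\begin{equation}
 n=d-1,\qquad \ell=1/\rho,\qquad p=\dot u,\qquad s=\dot p,\qquad k=\ell p .
\end{equation}
The function $p$ is odd and real analytic. The Hessian of $u$ has eigenvalues $s$ and $k$, the latter with multiplicity $n$, and $\dot k=\ell(s-k)$. Hence
\begin{equation}
 r=p^2,\qquad q=s^2+nk^2,\qquad d_3=\dot s^2+3n\ell^2(s-k)^2-2s^3-2nk^3. \label{eq:radial}
\end{equation}
Let $m=|S^n|\rho^nf$ be the density of the radius, and define
\begin{equation}
 \D J\equiv\dot J+(p+n\ell)J,\qquad\text{so that}\qquad m\,\D J=\frac{d}{d\rho}(mJ).
\end{equation}
Suppose $J$ is a polynomial in $p$ and $s$ whose coefficients, together with their derivatives, are bounded for $\rho\geq1$. Then $mJ$ and its derivative are integrable at infinity, so $mJ\to0$ there. If also $m\,\D J$ is integrable near $0$ and $mJ\to0$ at $0$, then
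\begin{equation}
 \boxed{\avg{\D J}=0.} \label{eq:IBP}
\end{equation}

\section{The lower-bound certificate in the plane}
\label{sec:plane}

In this section and the next, $n=1$.

\subsection{A first square}

Define
\begin{align}
 R&=\dot s+\ell(s-k)+p\left(\tau+2s+\tfrac14k+\tfrac13r\right),\\
 U&=\tfrac16\tau k+\tfrac5{48}k^2+\tfrac{11}{120}kr+\tfrac1{45}r^2,\\
 K&=\ell(s-k)^2+p\left(2\tau s+\tfrac23\tau r+2s^2+\tfrac12ks-\tfrac12k^2+\tfrac23rs+\tfrac18kr+\tfrac2{15}r^2\right).
\end{align}
Then
\begin{equation}
 \boxed{d_3-2\tau q+\tau^2r+\D K=R^2+rU.} \label{eq:first}
\end{equation}
To check this, use the following rules, where $G$ is any polynomial in $s,k,r$:
\begin{align*}
 \D\big(\ell(s-k)^2\big)&=2\ell(s-k)\dot s-2\ell^2(s-k)^2+k(s-k)^2,\\
 \D(pG)&=(s+k+r)G+p\dot s\,G_s+k(s-k)G_k+2rs\,G_r .
\end{align*}
The terms containing $\dot s$ agree because $\partial K/\partial s=2(R-\dot s)$. On each side the other terms add up to
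\begin{align*}
 &\ell^2(s-k)^2+\tau^2r+\tau\left(2ks-2k^2+4rs+\tfrac23rk+\tfrac23r^2\right)+4ks^2-\tfrac72k^2s-\tfrac12k^3\\
 &\qquad+r\left(4s^2+\tfrac53ks-\tfrac12k^2\right)+r^2\left(\tfrac43s+\tfrac{31}{120}k\right)+\tfrac2{15}r^3 .
\end{align*}
Since $K=O(\rho)$ at the origin, \eqref{eq:IBP} gives
\begin{equation}
 F(\tau)=\avg{R^2+rU}. \label{eq:FR}
\end{equation}
The function $U$ can be negative only where $p<0$. We offset this by changing the square.

\subsection{A multiplier depending on the radius}

Let $W=s+k+r=\Delta f/f$ and $\Omega=\tau+\frac14\ell p+\frac13p^2$. Then
\begin{equation}
 \dot p=W-p(p+\ell),\qquad \dot W=R-p\,\Omega .
\end{equation}
For a function $a(\rho)$ put
\begin{equation}
 b=a^2-\dot a-\ell a,\qquad e_2=\tfrac12(ab-\dot b),\qquad e_3=\tfrac16(\dot a-a^2),
\end{equation}
and let $J=aW^2+BW+C$, where
\begin{equation}
 B=bp-\tfrac12ap^2,\qquad C=(\tau a+e_2)p^2+e_3p^3+\tfrac1{24}ap^4 .
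\end{equation}
Regard $B$ and $C$ as functions of $(\rho,p)$. Expanding,
\[
 R^2+\D J=\left(R+aW+\tfrac12B\right)^2+E_2W^2+E_1W+E_0,
\]
with
\begin{align*}
 E_2&=\dot a+(p+\ell)a+B_p-a^2,\\
 E_1&=-2ap\,\Omega-aB+B_\rho+(p+\ell)(B-pB_p)+C_p,\\
 E_0&=-p\,\Omega B-\tfrac14B^2+C_\rho+(p+\ell)(C-pC_p).
\end{align*}
The choice of $B$ makes $E_2=0$, and the choice of $C$ makes $E_1=0$. Collecting powers of $p$ in $E_0$ gives
\begin{equation}
 \boxed{R^2+r\left(U+\tfrac1{32}\tau^2\right)+\D J=\left(R+aW+\tfrac12B\right)^2+rP,} \label{eq:second}
\end{equation}
where $P=U_0+U_1p+U_2p^2+U_3p^3+\frac1{45}p^4$ and
\begin{align*}
 U_0&=\tfrac1{32}\tau^2+\tau(2\dot a-a^2)-\tfrac14b^2+\dot e_2-\ell e_2,\\
 U_1&=\tau\left(\tfrac16\ell-\tfrac12a\right)+\tfrac14(a-\ell)b-e_2+\dot e_3-2\ell e_3,\\
 U_2&=\tfrac5{48}\ell^2+\tfrac13\ell a-\tfrac1{16}a^2+\tfrac1{24}\dot a,\\
 U_3&=\tfrac{11}{120}\ell+\tfrac1{24}a .
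\end{align*}
We take
\begin{equation}
 \boxed{\tau=4,\qquad a=\frac{\rho}{(1+\rho)^2}.}
\end{equation}
In terms of $y=1/(1+\rho)$, for which $\dot y=-y^2$ and $\ell(1-y)=y$, we have $a=y-y^2$ and
\[
 b=y^2-4y^3+y^4,\qquad 2e_2=3y^3-17y^4+9y^5-y^6,\qquad 6e_3=-2y^2+4y^3-y^4 .
\]
Thus $J$ is bounded near the origin and \eqref{eq:IBP} applies to it. Writing $A\equiv U_2-\frac{45}4U_3^2$, we find
\begin{align}
 U_0&=\tfrac12-12y^2+24y^3+3\ell y^3-\tfrac{53}4y^4+40y^5-\tfrac{55}2y^6+5y^7-\tfrac14y^8,\label{eq:U0}\\
 U_1&=\tfrac23\ell-2y+2y^2+\tfrac16\ell y^2-\tfrac13y^3+\tfrac{31}6y^4-\tfrac{31}{12}y^5+\tfrac14y^6,\label{eq:U1}\\
 A&=\tfrac1{3840}\left(37\ell^2+475y^2+950y^3-315y^4\right)>0 .
\end{align}
For every real $\beta$,
\begin{equation}
 P=\tfrac1{45}\left(p^2+\tfrac{45}2U_3p-\beta\right)^2+\left(A+\tfrac{2\beta}{45}\right)p^2+(U_1+\beta U_3)p+U_0-\tfrac{\beta^2}{45}. \label{eq:beta}
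\end{equation}
We now show that $P\geq0$ for all $\rho>0$ and all real $p$.

\subsection{Positivity for $\rho\leq2$}

Clearing denominators,
\[
 U_0=\frac{P_0}{4\rho(1+\rho)^8},\qquad U_1=\frac{P_1}{12\rho(1+\rho)^6},\qquad A=\frac{P_2}{3840\rho^2(1+\rho)^4},
\]
with
\begin{align*}
 P_0&=12+126\rho+396\rho^2+468\rho^3+120\rho^4-141\rho^5-80\rho^6+8\rho^7+16\rho^8+2\rho^9,\\
 P_1&=10+86\rho+189\rho^2+122\rho^3-26\rho^4-48\rho^5-16\rho^6,\\
 P_2&=37+148\rho+1332\rho^2+2048\rho^3+512\rho^4 .
\end{align*}
By \eqref{eq:beta} with $\beta=0$, it suffices to prove $4AU_0\geq U_1^2$. This is equivalent to $3P_2P_0-80\rho P_1^2\geq0$. That polynomial equals $T_0+\rho^8T_1$, where
\begin{align*}
 T_0&=1332+11314\rho+10252\rho^2-89084\rho^3-199736\rho^4\\
 &\qquad+39517\rho^5+636964\rho^6+1139660\rho^7,\\
 T_1&=1182864+697918\rho+103736\rho^2-132296\rho^3-86016\rho^4-17408\rho^5 .
\end{align*}
The function $T_1/\rho^3$ is decreasing and $T_1(2)=1964$, so $T_1>0$ on $(0,2]$. By the arithmetic--geometric mean inequality,
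\[
 1332+636964\rho^6\geq58000\rho^3,\qquad 11314\rho+1139660\rho^7\geq227000\rho^4 .
\]
Therefore $T_0\geq\rho^2(10252-31084\rho+27264\rho^2)$. This is positive, because the quadratic has negative discriminant.

\subsection{Positivity for $\rho\geq2$}

Here $y\leq\frac13$. We use $\ell\geq y+y^2+y^3+y^4$. From \eqref{eq:U0},
\[
 U_0\geq\tfrac12-12y^2+24y^3+y^4\left(34y-\tfrac{41}4\right).
\]
The last term is smallest at $y=41/170$, where it exceeds $-0.007$. Hence
\begin{equation}
 U_0\geq0.048+\tfrac49(1-3y)^2(1+6y). \label{eq:U0tail}
\end{equation}
Since $P_1/\rho^4$ is decreasing and $P_1(2)=-1062$, we have $U_1<0$. Thus \eqref{eq:beta} with $\beta=0$ gives $P>0$ when $p\leq0$.

For $p\geq0$ take $\beta=1$. From \eqref{eq:U1}, using $y^3\geq3y^4$ and $y^5\leq y^4/3$,
\[
 U_1+U_3\geq-\tfrac65y+\tfrac{27}{10}y^2+\tfrac{27}4y^4\geq-\tfrac65y(1-3y)-\tfrac3{100}.
\]
Drop $Ap^2$ in \eqref{eq:beta}, minimize in $p$, and use $(x_1+x_2)^2\leq\frac43x_1^2+4x_2^2$. This gives
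\[
 P\geq U_0-\tfrac1{45}-\tfrac{45}8\left(\tfrac65y(1-3y)+\tfrac3{100}\right)^2
 \geq U_0-0.043-\tfrac{54}5y^2(1-3y)^2 .
\]
The right side is positive by \eqref{eq:U0tail}, because $\frac{54}5y^2\leq\frac{18}5y\leq\frac49(1+6y)$.

\begin{theorem}[Planar radial bound]\label{thm:plane}
If $\mu$ is a rotation-invariant probability measure on $\R^2$ and $t>0$, then
\[
 \boxed{I(t)I''(t)\geq\frac{32}{33}\,I'(t)^2.}
\]
\end{theorem}

\begin{proof}
Equations \eqref{eq:FR} and \eqref{eq:second}, with $P\geq0$, give $D-8Q+\frac{33}2I\geq0$. A dilation preserves the class of radial densities $\mu*\gamma_t$ and multiplies $I,Q,D$ by $L^2,L^4,L^6$ for some $L>0$. We may therefore assume $Q=\frac{33}8I$. Then $D\geq\frac{33}2I$, which is the assertion.
\end{proof}

\section{The certificate for nonincreasing profiles}
\label{sec:mono}

\subsection{The local identity}

Assume $w\equiv-p\geq0$, and let $\tau>0$ be arbitrary. Put $\kappa=\ell w$ and $G=\tau-\frac94\kappa+\frac13r$. Where $w>0$, define
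\[
 z=\frac{s-k}{w},\qquad X=\ell z,\qquad Y=wz,\qquad E=\frac Rw+G .
\]
Then $\dot w=w(\ell-z)$ and $\dot z=E+z^2+2Y-3X$. Also $\D(r\Theta)=r\,\N\Theta$, where $\N\Theta\equiv\dot\Theta+(3\ell-w-2z)\Theta$. Direct differentiation gives
\begin{align*}
 \N(z^3)&=z^2(3E+z^2+5Y-6X), & \N(w)&=4\kappa-3Y-r,\\
 \N(\ell z^2)&=X(2E-4X+3Y), & \N(w^3)&=r(6\kappa-5Y-r),\\
 \N(wz^2)&=Y(2E-z^2-2X+3Y),\\
 \N(Gz)&=G(E-z^2+Y)+\tfrac94XY+\tfrac23\kappa Y-\tfrac23Y^2 .
\end{align*}
Choose
\[
 \Theta=\tfrac49z^3-2\ell z^2+\tfrac{20}{21}wz^2+\tfrac45Gz+\tfrac1{10}\tau w+\tfrac1{30}w^3 .
\]
Adding these formulas and completing two squares yields
\begin{equation}
\begin{aligned}
 \frac{R^2}{r}+U+\N\Theta={}&\left(\frac Rw+\tfrac23z^2-2X+\tfrac{20}{21}Y+\tfrac25G\right)^2+\left(2X-Y-\tfrac35G\right)^2\\
 &+\tfrac{179}{105}XY+\tfrac{919}{2205}Y^2+\Lambda Y+V,
\end{aligned}\label{eq:mono}
\end{equation}
where
\[
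 \Lambda=\frac{93\tau-239\kappa+17r}{210},\qquad
 V=U+\tfrac7{25}G^2+\tfrac1{10}\tau(4\kappa-r)+\tfrac1{30}r(6\kappa-r).
\]
Now $XY=\kappa z^2\geq0$ and $\frac{919}{2205}>\frac5{12}$, so \eqref{eq:mono} is at least $V-\frac35\Lambda^2$. This is a quadratic form in the nonnegative variables $\tau,\kappa,r$. Rounding its coefficients down,
\begin{align*}
 1000\left(V-\tfrac35\Lambda^2\right)
 &\geq162\tau^2+744\kappa^2+16r^2-422\tau\kappa+43\tau r-202\kappa r\\
 &\geq162\tau^2+16r^2+43\tau r-\tfrac1{744}(211\tau+101r)^2\\
 &\geq102\tau^2-15\tau r+\tfrac94r^2=77\tau^2+\left(5\tau-\tfrac32r\right)^2 .
\end{align*}
Since $77/1000>1/13$,
\begin{equation}
 \boxed{R^2+rU+\D(r\Theta)\geq\tfrac1{13}\tau^2r.} \label{eq:monofinal}
\end{equation}

\subsection{The boundary terms}

The function $r\Theta$ equals $\frac49(s-k)^3/w$ plus a polynomial in $\ell$, $w$ and $s-k=\ell w-\dot w$. A zero of the analytic function $w\geq0$ at a positive radius has order $j\geq2$. There $s-k$ vanishes to order $j-1$, so $r\Theta$ extends analytically with value $0$. If $w$ has order $j$ at the origin, then $s-k=O(\rho^{\max(2,j-1)})$, and again $r\Theta\to0$. Thus $\Phi\equiv mr\Theta$ is smooth on $(0,\infty)$ with $\Phi(0+)=0$, and \eqref{eq:monofinal} holds everywhere.

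We claim that $\liminf_{\rho\to\infty}\Phi\leq0$. Otherwise $\Phi$ is eventually bounded below by a positive constant, and in particular $w>0$ for large $\rho$. Let $\psi=(mr)^{1/3}$, so that $\psi z=\frac12(3\ell-w)\psi-\frac32\dot\psi$. Both $\psi^3=mw^2$ and $(\psi w)^3=mw^5$ tend to $0$, as shown before \eqref{eq:IBP}. Therefore
\[
 \Phi=\psi^3\Theta=-\tfrac32\dot\psi^3+o(1)\,(1+\dot\psi^2).
\]
This forces $\dot\psi$ eventually to stay below a negative constant, which contradicts $\psi\geq0$.

\begin{theorem}[Nonincreasing profiles]\label{thm:mono}
Let $d=2$ and $t>0$, and suppose $f_t$ is a nonincreasing function of $|x|$. Then
\[
 \boxed{I(t)I''(t)\geq\frac{13}{12}\,I'(t)^2.}
\]
This applies at every $t>0$ if $\mu$ has a radially nonincreasing density.
\end{theorem}

\begin{proof}
Multiply \eqref{eq:monofinal} by $m$, integrate over $(0,L)$, and let $L\to\infty$ along a sequence realizing $\liminf\Phi$. By \eqref{eq:FR}, $F(\tau)\geq\frac1{13}\tau^2I$ for all $\tau>0$, which gives the inequality.

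For the last sentence, such a $\mu$ is a mixture of uniform laws on centered discs. The Gaussian convolution of each is radial and log-concave, hence nonincreasing.
\end{proof}

\section{The certificate in high dimension}
\label{sec:high}

\subsection{Comparison with the law of the radius}

Let $n\geq6$ and $v=\dot m/m=p+n\ell$, so that $\D J=\dot J+vJ$. Every $J$ used below is $O(\rho^{-5})$ at the origin, with $\D J=O(\rho^{-6})$. Hence \eqref{eq:IBP} applies. Writing $\sim$ for equality of averages, it gives
\begin{equation}
\begin{gathered}
 \ell^jv\sim j\ell^{j+1},\qquad \ell^3\ddot v\sim3\ell^4\dot v-\ell^3v\dot v,\\
 (i+1)\ell^jv^i\dot v\sim j\ell^{j+1}v^{i+1}-\ell^jv^{i+2},
\end{gathered}\label{eq:rules}
\end{equation}
for $j\leq5$ in the first rule and $i+j\leq4$ in the last.

Substitute $s=\dot v+n\ell^2$ and $k=\ell v-n\ell^2$ into \eqref{eq:radial}. For $d_3$ this gives
\begin{align*}
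 \frac{d_3-\ddot v^2+2\dot v^3}{n}={}&-4\ell^3\ddot v-3\ell^2\dot v^2-6\ell^3v\dot v+6n\ell^4\dot v-2\ell^3v^3+(6n+3)\ell^4v^2\\
 &-(6n^2+12n)\ell^5v+(2n^3+10n^2+4n)\ell^6 .
\end{align*}
Put $N_2=n^2-5n+12$ and $N_3=2n^3-20n^2+64n-240$. Applying \eqref{eq:rules},
\begin{equation}
\begin{aligned}
 r&\sim v^2+n(n-2)\ell^2,\\
 q&\sim\dot v^2+n\left(-\ell^2v^2+N_2\ell^4\right),\\
 d_3&\sim\ddot v^2-2\dot v^3+n\left(-3\ell^2\dot v^2-\ell^3v^3+12\ell^4v^2+N_3\ell^6\right).
\end{aligned}\label{eq:reduced}
\end{equation}

Let $R_1=\ddot v+2v\dot v+\frac13v^3+\tau v$. The calculation proving \eqref{eq:first}, with $\ell=k=0$ and $v$ in place of $p$, gives
\begin{equation}
 \ddot v^2-2\dot v^3-2\tau\dot v^2+\tau^2v^2\sim R_1^2+\tfrac1{45}v^6 .
\end{equation}
Next use $\D(\ell^2v\dot v)\sim0$, eliminate $\ddot v$ in favor of $R_1$, and apply \eqref{eq:rules}. The result is
\begin{equation}
 \ell^2\dot v^2\sim-\ell^2vR_1+\tau\ell^2v^2-\tfrac13\ell^3v^3+3\ell^4v^2 .
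\end{equation}
When these are combined with \eqref{eq:reduced}, the terms $\ell^3v^3$ cancel. In the variables $\zeta=v^2/(n\ell^2)$ and $\theta=\tau/(n\ell^2)$ we obtain
\begin{equation}
 \boxed{F(\tau)=\avg{\left(R_1+\tfrac32n\ell^2v\right)^2+n^3\ell^6H},} \label{eq:high}
\end{equation}
\[
 H=\frac{\zeta^3}{45}-\left(\theta+\frac94-\frac3n\right)\zeta+(n-2)\theta^2-\frac{2N_2}{n}\theta+\frac{N_3}{n^2}.
\]

\subsection{Positivity of the remainder}

Put $\eta=\theta-1$ and $\chi=\zeta-7$. Since $\zeta\geq0$,
\[
 \zeta^3=\chi^2(\zeta+14)+147\zeta-686\geq14\chi^2+147\zeta-686 .
\]
It follows that
\begin{align*}
 H\geq{}&(n-2)\eta^2-\eta\chi+\tfrac{14}{45}\chi^2-\left(1+\tfrac{24}n\right)\eta+\left(\tfrac1{60}+\tfrac3n\right)\chi\\
 &+n-\tfrac{4883}{180}+\tfrac{61}n-\tfrac{240}{n^2}.
\end{align*}
Let $n\geq26$. Using $|\eta\chi|\leq4\eta^2+\frac1{16}\chi^2$, the first line is at least
\[
 20\eta^2-2|\eta|+\tfrac15\chi^2-\tfrac17|\chi|>-0.08 .
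\]
The second line increases with $n$ and exceeds $0.8$ at $n=26$. Thus $H>0$.

\begin{theorem}[Log-convexity in high dimension]\label{thm:high}
If $d\geq27$, $\mu$ is a rotation-invariant probability measure on $\R^d$, and $t>0$, then
\[
 \boxed{I(t)I''(t)>I'(t)^2.}
\]
\end{theorem}

\begin{proof}
By \eqref{eq:high}, $F(\tau)>0$ for every $\tau>0$. Take $\tau=Q/I$.
\end{proof}

\section{The upper constructions}

For any positive function $f$, normalized or not, let $I[f],Q[f],D[f]$ denote the integrals of $fr$, $fq$, $fd_3$.

\subsection{Passing to positive heat time}
\label{sec:transfer}

Suppose that, for some $\epsilon>0$, all derivatives of positive order of $\log f+\epsilon|x|^2$ are bounded. Then $\partial^\alpha f/f$ has finite moments of every order under $f$. Jensen's inequality bounds the corresponding moments for $f*\gamma_t$ uniformly in $t$. As $t\downarrow0$, $f*\gamma_t\to f$ in $L^1$, and all derivatives converge pointwise.

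By uniform integrability, $I$, $Q$ and $D$ are continuous at $t=0$. Every radial $f$ of this kind therefore gives $\crad_d\leq I[f]D[f]/Q[f]^2$.

\subsection{Distant shells}
\label{sec:shell}

In any dimension $d\geq2$, take
\[
 f=\exp\left(\delta\cos\sigma-\sigma^2/M^2\right),\qquad \sigma=\sqrt{1+|x|^2}-L,
\]
and normalize. The derivatives of $\log f$ are $O(1+|\sigma|)$ uniformly in $L$, and $L^{-n}\rho^n\,d\rho\leq(1+|\sigma|)^n\,d\sigma$ for $L\geq1$. By dominated convergence, as $L\to\infty$ the three functionals tend to those of the same profile on the line.

As $M\to\infty$ these become averages over one period with weight $e^{\delta\cos\sigma}$, and each equals $\frac12\delta^2+O(\delta^3)$. Letting $\delta\to0$ shows that $\crad_d\leq1$.

\subsection{A planar profile with spectrum on a thin ring}

Let $d=2$ and $0<\delta<\frac14$. Below, $C$ denotes constants independent of $\delta$. Choose a smooth radial probability density $\nu\leq C\delta^{-2}$ supported in the ring $1\leq|\xi|\leq1+\delta^2$, and set
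\[
 \phi(x)=\int e^{i\xi\cdot x}\nu(\xi)\,d\xi,\qquad g=1+\delta\phi,\qquad \phi_t=\phi*\gamma_t .
\]
Then $\phi$ is a real radial Schwartz function with $|\phi|\leq1$.

Let $\Psi(z)=(1+z)\log(1+z)-z$. All derivatives of $\log(1+\delta\phi_t)$ decay rapidly, so de Bruijn's identity and \eqref{eq:IQD} apply. They give
\begin{equation}
 \mathcal F[g]\equiv D[g]-2Q[g]+I[g]=-2\partial_t(\partial_t+1)^2\int\Psi(\delta\phi_t)\,dx\,\Big|_{t=0}.
\end{equation}
The operator on the right multiplies $e^{-\omega t}$ by $2\omega(\omega-1)^2$. Write $\Psi(z)=\frac12z^2-\frac16z^3+\Psi_4(z)$ and treat the three parts in turn.

The quadratic part contributes
\[
 (2\pi)^2\delta^2\int|\xi|^2(|\xi|^2-1)^2\nu(\xi)^2\,d\xi\leq C\delta^4 .
\]

The cubic part contributes
\[
 -\frac{(2\pi)^2\delta^3}3\iint\omega(\omega-1)^2\,\nu(\xi)\nu(\xi')\nu(\xi+\xi')\,d\xi\,d\xi',
\]
where $\omega=\frac12(|\xi|^2+|\xi'|^2+|\xi+\xi'|^2)\geq\frac32$. The convolution of the uniform laws on circles of radii $r_1,r_2$ has density
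\[
 \pi^{-2}\left[\big((r_1+r_2)^2-|\xi|^2\big)\big(|\xi|^2-(r_1-r_2)^2\big)\right]^{-1/2}
\]
for $|r_1-r_2|<|\xi|<r_1+r_2$. Hence $\nu*\nu\geq1/(3\pi^2)$ on the ring, and the cubic contribution is at most $-\delta^3/6$.

For the remainder, $|\Psi_4^{(j)}(z)|\leq C|z|^{4-j}$ when $|z|\leq\frac14$ and $j\leq3$. By H\"older's inequality its contribution is at most $C\delta^4\sum_{j\leq3}\|\Delta^j\phi\|_4^4$. Plancherel's theorem and $\nu\geq0$ give $\|\Delta^j\phi\|_4\leq C\|\phi\|_4$. As an average of dilates of the Bessel function $J_0$, $\phi$ satisfies $|\phi|\leq C(1+\rho)^{-1/2}$. Also $\|\phi\|_2^2\leq C\delta^{-2}$. Splitting the integral at $\rho=\delta^{-2}$ gives $\|\phi\|_4^4\leq C\log(1/\delta)$.

Altogether,
\begin{equation}
 \boxed{\mathcal F[g]\leq-\tfrac16\delta^3+C\delta^4\log(1/\delta),} \label{eq:negative}
\end{equation}
and we fix $\delta$ so small that this is negative.

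\subsection{An envelope of small Fisher information}

A Gaussian envelope cannot be used here. In the plane its unnormalized Fisher information does not decrease under dilation, while $I[g]$ is finite. Instead, for $0<\beta<1$ let
\[
 h(x)=(1+|x|^2)^{-\beta}e^{-|x|^2/M^2},\qquad\text{for which}\qquad I[h]\leq8\pi\beta+CM^{-2\beta}.
\]
Choose $\beta$, and then $M$, so that $2I[h]<|\mathcal F[g]|$. Put $h_L(x)=h(x/L)$. Then $I[h_L]=I[h]$, while $Q[h_L]$ and $D[h_L]$ tend to $0$ as $L\to\infty$.

The difference between the integrands of $\mathcal F[gh_L]$ and $\mathcal F[h_L]$ is dominated, uniformly in $L\geq1$, by a rapidly decaying function. It converges pointwise to the integrand of $\mathcal F[g]$. Consequently
\begin{equation}
 \mathcal F[gh_L]\longrightarrow\mathcal F[g]+I[h]<0 . \label{eq:limit}
\end{equation}

\begin{theorem}[Limits of improvement]\label{thm:upper}
There is a smooth, positive, radial density on $\R^2$ with Gaussian decay whose heat flow satisfies $II''<(I')^2$ for all small $t>0$. Thus $\crad_2<1$. Moreover, $\crad_d\leq1$ for every $d\geq2$.
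\end{theorem}

\begin{proof}
Normalize $gh_L$ for a large $L$. By \eqref{eq:limit} and Section~\ref{sec:transfer}, $D-2Q+I<0$ for small $t>0$. This is incompatible with $ID\geq Q^2$. The last assertion was proved in Section~\ref{sec:shell}.
\end{proof}

Theorems~\ref{thm:plane}, \ref{thm:high} and \ref{thm:upper} together give \eqref{eq:results}.

\section{Power convexity and open directions}
\label{sec:open}

Since $(I^\alpha)''=\alpha I^{\alpha-2}[II''-(1-\alpha)(I')^2]$, our results have the following equivalent forms.
\begin{itemize}
\item For radial laws on $\R^2$, $I^\alpha$ is convex for every $\alpha\geq1/33$, and this fails for some $\alpha>0$. Without symmetry, \eqref{eq:AH} shows that it fails for $0<\alpha\leq0.058$.
\item For radially nonincreasing densities on $\R^2$, $I^{-1/12}$ is concave.
\item For radial laws in dimension $d\geq27$, $\log I$ is convex, and no negative power of $I$ is always concave.
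\end{itemize}

The planar improvement requires the full rotation group. Let $\Gamma\subset O(2)$ be finite, and choose a vector $e$ with $|\Gamma|$ distinct images. Given any $\mu$, translate it by $Le$ and average over $\Gamma$. As $L\to\infty$, the logarithmic derivatives near each copy converge to those of that copy, because $f_t$ and its derivatives vanish at infinity. The moment bounds following \eqref{eq:IQD} are uniform in $\mu$, so $I$, $Q$ and $D$ converge to their values for $\mu$. The best constant for $\Gamma$-invariant laws is therefore $c_*$ itself.

Two questions remain. What is the value of $\crad_2$? And is the plane the only dimension in which a radial law can violate log-convexity? Our counterexample relies on an envelope of arbitrarily small Fisher information, which Hardy's inequality excludes for $d\geq3$. This suggests that $\crad_d=1$ also for $3\leq d\leq26$, but we have not proved it.

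\end{document}
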